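# The exact minimax constant for estimating the finite time survival probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the classical compound Poisson risk model with unknown intensity and unknown claim size distribution. Claims are recorded over a period of length $T$, and the probability of survival up to time $t\le T$ is to be estimated. We prove that, as $t/T\to0$, the minimax mean squared error over all intensities and claim size distributions is asymptotic to $t/(2eT)$, for every initial surplus and premium rate. If the survival probability is known to be at least a fixed $p\in[e^{-1/2},1)$, the constant $1/(2e)$ becomes $p^2\log(1/p)$. The unsmoothed plug-in estimator attains these constants. The proof reduces the variance at an arbitrary surplus to a sharp inequality for survival with zero surplus. It also bounds the plug-in bias by an absolute constant times $(t/T)\log(eT/t)$.

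**Keywords:** Finite time survival probability, Minimax risk, Plug-in estimator, Thinning, Infinitely divisible distribution, Asymptotic normality.

## 1 Introduction

An insurer that computes a survival probability from its own claim record needs to know how far the result can be trusted. This paper determines, to first order, the best accuracy that can be guaranteed when nothing is assumed about the claim size distribution.

The surplus in the classical risk model is

$$U_s=u+cs-S_s,\qquad S_s=\sum_{j=1}^{N_s}X_j .$$

The initial surplus $u\ge0$ and the premium rate $c>0$ are known. The claim count $N$ is a Poisson process of intensity $\lambda$, and the positive claim sizes $X_j$ are i.i.d. with law $F$, independent of $N$. The unknown parameter is the finite measure $\nu=\lambda F$, and the target is

$$\varphi=\varphi_\nu(u,t)=\mathbb P(U_s\ge0\text{ for all }0\le s\le t).$$

With zero initial surplus, the formula of Takács (1967) and Seal (1978) gives

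$$\varphi_\nu(0,t)=\frac{\mathbb E(ct-S_t)^+}{ct}.\tag{1.1}$$

Nonparametric estimation of ruin probabilities goes back to Frees (1986), Hipp (1989) and Croux and Veraverbeke (1990). For a finite horizon, Loisel et al. (2008, 2009) proved weak convergence of the empirical plug-in estimator and found its asymptotic variance. Qin and Pitts (2012) studied the plug-in estimator based on (1.1). Zhang, Yang and Yang (2013), whose paper is our starting point, combined (1.1) with kernel smoothing. They obtained bias and variance orders and asymptotic normality for $u=0$, known $\lambda$ and a smooth claim density. Zhang (2017) treated positive surplus by Fourier methods. More recently, Henkes et al. (2026) studied data-driven capital buffers under a large deviation criterion.

The finite horizon limit theorems just mentioned keep the model and the horizon fixed as the sample grows. They do not say what accuracy a given record guarantees, or whether another estimator could guarantee more. To our knowledge the minimax constant was unknown, even for $u=0$.

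We show that a record of length $T$ has minimax mean squared error

$$\frac{t}{2eT}\,(1+o(1))\qquad\text{as }t/T\to0,$$

uniformly in $u$ and $c$, and that the plug-in estimator attains it. No moment, density or net profit condition is used, and the expected number of claims before the horizon is unrestricted. The lower bound already holds over smooth densities, so smoothing cannot improve the leading worst-case term. Zero surplus plays a special role in the proof: the variance at any surplus is controlled by the zero-surplus survival probability of an auxiliary portfolio.

Section 2 defines the estimators, and Section 3 states their bias, variance, optimality and asymptotic normality. Section 4 works out two examples, and Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2 The estimators

Suppose that the claims in $[0,T]$ are observed, where $T\ge t$, and write

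$$\rho=t/T.$$

The *plug-in estimator* is

$$\hat\varphi=\varphi_{\hat\nu}(u,t),\qquad \hat\nu=\frac1T\sum_{j=1}^{N_T}\delta_{X_j}.\tag{2.1}$$

It is the survival probability when each observed claim recurs in $[0,t]$ a Poisson number of times with mean $\rho$.

We analyse it through a second estimator. For a finite counting measure $\zeta$ on $(0,\infty)$, let $h(\zeta)$ be the probability of survival when claims with sizes $\zeta$ occur at independent uniform times in $[0,t]$. Then $0\le h\le1$, adding a claim cannot increase $h$, and $\varphi=\mathbb Eh(\zeta)$ when $\zeta$ is a Poisson process with intensity measure $t\nu$.

Let $I_1,I_2,\ldots$ be independent Bernoulli variables with mean $\rho$, independent of the data. The *thinning estimator* is

$$\tilde\varphi=\mathbb E\Big[h\Big(\sum_{j=1}^{N_T}I_j\delta_{X_j}\Big)\,\Big|\,\text{data}\Big].\tag{2.2}$$

Thinning a Poisson process gives a Poisson process, so $\tilde\varphi$ is unbiased. It is the conditional expectation of the survival indicator for $[0,t]$ given the unordered claim sizes. It is thus a Poisson counterpart of the sample reuse and U-statistic estimators of Frees (1986) and Croux and Veraverbeke (1990).

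## 3 Risk bounds and asymptotic properties

Throughout, $\nu$ is an arbitrary finite measure on $(0,\infty)$. The letter $C$ denotes an absolute constant, which may change from line to line. We begin with the bias.

**Proposition 1** *For every realization of the data, all $u\ge0$, $c>0$ and $0<t\le T$,*

$$|\hat\varphi-\tilde\varphi|\le C\rho\log(e/\rho).\tag{3.1}$$

*In particular, $|\mathbb E\hat\varphi-\varphi|\le C\rho\log(e/\rho)$.*

**Remark 1** A direct coupling gives the bound $N_T\rho^2$, which is useless for a large portfolio. For the distribution function of a single sum, an $O(\rho)$ bound is due to Zaitsev (1983). By (1.1), it covers $u=0$ without the logarithm. Proposition 1 concerns the whole path, as is needed for $u>0$.

The variance bound rests on the following inequality.

**Proposition 2** *If $S$ is a compound Poisson variable with nonnegative jumps and finite variance, then*

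$$\mathbb E(\mathbb ES-S)^+\le\sqrt{\frac{\operatorname{Var}S}{2e}}.\tag{3.2}$$

*Equivalently, if $\mathbb EX_1^2<\infty$ and $c=\lambda\mathbb EX_1$, then*

$$\varphi_\nu(0,t)^2\le\frac{\mathbb EX_1^2}{2e\lambda t\,(\mathbb EX_1)^2}.$$

*Equality holds for constant claims and $\lambda t=1/2$.*

**Remark 2** Scarf's (1958) bound for an arbitrary variable has $4$ in place of $2e$. For an ordinary Poisson variable, (3.2) is classical. A preprint of Li and Prokhorov (2024) puts forward mean–variance bounds for i.i.d. sums, with two-point extremal laws, whose Poisson limit gives the same constant. We claim no priority for the constant in (3.2), but our proof is self-contained and does not use those bounds. Sharp lower bounds for mean absolute deviations of i.i.d. sums are given by Mattner (2003).

Define the nonincreasing function

$$\kappa(p)=\begin{cases}1/(2e),&0\le p\le e^{-1/2},\\ p^2\log(1/p),&e^{-1/2}\le p\le1.\end{cases}$$

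With $\zeta$ a Poisson process of intensity measure $t\nu$, put

$$g(x)=\mathbb E[h(\zeta)-h(\zeta+\delta_x)]\in[0,1],\qquad \sigma^2=t\int g^2\,d\nu .$$

**Proposition 3** *For every $\nu$ we have $\sigma^2\le\kappa(\varphi)$ and*

$$\rho\sigma^2\le\operatorname{Var}\tilde\varphi\le\rho\,\kappa(\varphi)+\rho^2\Big(\frac14-\kappa(\varphi)\Big).\tag{3.3}$$

For $0\le p<1$, let $\mathcal N_p=\{\nu:\varphi_\nu(u,t)\ge p\}$. Define the minimax risk

$$\mathcal R_p=\inf_{\varphi^*}\ \sup_{\nu\in\mathcal N_p}\mathbb E(\varphi^*-\varphi)^2,$$

where $\varphi^*$ ranges over all estimators based on the claim times and sizes in $[0,T]$. The case $p=0$ imposes no restriction on $\nu$.

**Theorem 1** *For all $u\ge0$, $c>0$, $0<t\le T$ and $0\le p<1$,*

$$\kappa(p)\rho-5\rho^{4/3}\le\mathcal R_p\le\kappa(p)\rho+\frac{\rho^2}{4},\tag{3.4}$$

*and*

$$\sup_{\nu\in\mathcal N_p}\mathbb E(\hat\varphi-\varphi)^2\le\kappa(p)\rho+C\rho^{3/2}\log(e/\rho).\tag{3.5}$$

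*Thus, for fixed $p$ and $\rho\to0$, we have $\mathcal R_p\sim\kappa(p)\rho$, and both $\hat\varphi$ and $\tilde\varphi$ are asymptotically minimax.*

**Remark 3** The lower bound remains valid if $F$ must have a compactly supported $C^\infty$ density. When $u<ct$, it also remains valid under the net profit condition. Since shortening the record cannot reduce the minimax risk, estimation that is consistent uniformly in $\nu$ is possible if and only if $t/T\to0$.

**Corollary 1** *Along any sequence of parameters $(\nu,u,c,t,T)$ with $\rho\to0$ and $\sigma^2\to\sigma_0^2$,*

$$\rho^{-1/2}(\hat\varphi-\varphi)\xrightarrow{\mathcal D}N(0,\sigma_0^2).$$

*Fix $0<\alpha<1$ and let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile. As $\rho\to0$, the infimum over $\nu$ of the coverage probability of*

$$\hat\varphi\pm z_{\alpha/2}\sqrt{\frac{t}{2eT}}$$

*tends to $1-\alpha$.*

The same rate holds for all initial surpluses simultaneously.

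**Corollary 2** *For every $\nu$, $c>0$ and $0<t\le T$,*

$$\mathbb E\sup_{u\ge0}|\varphi_{\hat\nu}(u,t)-\varphi_\nu(u,t)|^2\le C\rho.$$

Finally, consider the sampling scheme of Zhang, Yang and Yang (2013), in which $\lambda$ is known and $n$ claim sizes are observed. Let $F_n$ be their empirical distribution.

**Theorem 2** *Suppose that $\lambda$ is known and $\rho:=\lambda t/n\le1/2$. Then, for all $u\ge0$ and $c>0$,*

$$\sup_F\mathbb E\big(\varphi_{\lambda F_n}(u,t)-\varphi\big)^2\le\frac{\rho}{2e}+C\rho^{3/2}\log(e/\rho).$$

*If also $\lambda t\ge1$, then every estimator $\varphi^*$ satisfies*

$$\sup_F\mathbb E(\varphi^*-\varphi)^2\ge\frac{\rho}{2e}\Big(1-\frac1{2\lambda t}\Big)-5\rho^{4/3},$$

*even when the supremum is restricted to compactly supported $C^\infty$ densities. Hence the minimax risk is asymptotic to $\lambda t/(2en)$ when $\lambda t\to\infty$ and $\lambda t/n\to0$.*

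## 4 Examples

Both examples are computed from exact formulas.

**Example 1.** Suppose that every claim exceeds $u+ct$, and put $a=\lambda t$. Then $\varphi=e^{-a}$, $\tilde\varphi=(1-\rho)^{N_T}$ and $\sigma^2=ae^{-2a}$. The variance of $\tilde\varphi$ is $e^{-2a}(e^{a\rho}-1)$, and its maximum over $a$ is $\frac\rho2(1-\frac\rho2)^{2/\rho-1}$.

The table compares this maximum with the bound (3.3) for all models. The last row is the worst-case variance of the relative frequency of survival in disjoint periods of length $t$.

| $T/t$ | 2 | 5 | 10 | 20 |
|---|---|---|---|---|
| Largest variance in Example 1 | 0.1055 | 0.03874 | 0.01887 | 0.009314 |
| Bound (3.3) with $\kappa=1/(2e)$ | 0.1085 | 0.03943 | 0.01905 | 0.009362 |
| Relative frequency | 0.1250 | 0.05000 | 0.02500 | 0.012500 |

For these short records, the variance bound is already within 3% of being attained.

**Example 2.** For unit claims, $c=\lambda$ and $a=\lambda t$, formula (1.1) gives

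$$\sqrt a\,\varphi_\nu(0,t)=\sqrt a\;\mathbb P(N_t=\lfloor a\rfloor).$$

This has a local maximum at every half-integer. The first three values are $0.4289$, $0.4099$ and $0.4056$, and their limit is $1/\sqrt{2\pi}\approx0.3989$. Local optimality conditions alone therefore cannot prove Proposition 2, and the Appendix combines them with a global Fourier estimate.

## 5 Concluding remarks

To first order as $t/T\to0$, the worst-case difficulty of estimating a finite time survival probability is that of counting claims large enough to cause ruin by themselves. No accumulation of smaller claims makes the problem harder.

Proposition 3 uses only that $h$ takes values in $[0,1]$ and does not increase when a claim is added. It therefore also applies to survival with a known interest rate, a known independent diffusion perturbation, or a Parisian delay.

We have not determined the exact minimax risk at a fixed value of $t/T$, nor whether the logarithm in (3.1) is needed. The constant $C$ has not been optimized.

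## References

1. Barbour, A.D., Hall, P., 1984. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 473–480.
2. Croux, K., Veraverbeke, N., 1990. Nonparametric estimators for the probability of ruin. *Insurance Math. Econom.* 9, 127–130.
3. Frees, E.W., 1986. Nonparametric estimation of the probability of ruin. *ASTIN Bull.* 16, S81–S90.
4. Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.
5. Henkes, Y., van Parys, B.P.G., Zwart, B., 2026. Decision-centric large deviations for data-driven capital buffers in ruin models. arXiv:2607.17732.
6. Hipp, C., 1989. Estimators and bootstrap confidence intervals for ruin probabilities. *ASTIN Bull.* 19, 57–70.
7. Last, G., Penrose, M., 2017. *Lectures on the Poisson Process.* Cambridge University Press.
8. Li, Z., Prokhorov, A., 2024. Improved semi-parametric bounds for tail probability and expected loss: theory and applications. Preprint.
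9. Loisel, S., Mazza, C., Rullière, D., 2008. Robustness analysis and convergence of empirical finite-time ruin probabilities and estimation risk solvency margin. *Insurance Math. Econom.* 42, 746–762.
10. Loisel, S., Mazza, C., Rullière, D., 2009. Convergence and asymptotic variance of bootstrapped finite-time ruin probabilities with partly shifted risk processes. *Insurance Math. Econom.* 45, 374–381.
11. Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.
12. Mattner, L., 2003. Mean absolute deviations of sample means and minimally concentrated binomials. *Ann. Probab.* 31, 914–925.
13. Peres, Y., 2004. Noise stability of weighted majority. arXiv:math/0412377.
14. Pinelis, I., 2015. Exact Rosenthal-type bounds. *Ann. Probab.* 43, 2511–2544.
15. Qin, L., Pitts, S.M., 2012. Nonparametric estimation of the finite-time survival probability with zero initial capital in the classical risk model. *Methodol. Comput. Appl. Probab.* 14, 919–936.
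16. Scarf, H., 1958. A min-max solution of an inventory problem. In: *Studies in the Mathematical Theory of Inventory and Production.* Stanford University Press.
17. Seal, H., 1978. *Survival Probabilities: The Goal of Risk Theory.* Wiley.
18. Takács, L., 1967. *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley.
19. Witsenhausen, H.S., 1975. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 100–113.
20. Zaitsev, A.Yu., 1983. On the accuracy of approximation of distributions of sums of independent random variables, which are nonzero with a small probability, by means of accompanying laws. *Theory Probab. Appl.* 28, 657–669.
21. Zhang, Z., 2017. Nonparametric estimation of the finite time ruin probability in the classical risk model. *Scand. Actuar. J.* 2017, 452–469.
22. Zhang, Z., Yang, H., Yang, H., 2013. On a nonparametric estimator for the finite time survival probability with zero initial surplus. Manuscript dated March 25, 2013.

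## Appendix

### A Proofs of the results in Section 3

#### A.1 The bias

We need two lemmas. The first adapts to ruin events the idea behind the noise stability theorem of Peres (2004).

**Lemma 1** *Divide $(0,t]$ into $k$ consecutive blocks, and suppose that the finite claim configurations in the blocks are independent. Let $q_i$ be the conditional probability of survival given all blocks except the $i$th. Then*

$$\sum_{i=1}^k\mathbb E\min(q_i,1-q_i)\le4\sqrt k .$$

**Proof.** Let $f$ be the survival indicator, and let $f_i\ge f$ indicate that the surplus is nonnegative at all times in $[0,t]$ outside block $i$. The events $\{f_i>f\}$ are disjoint, so $\sum_i\mathbb E(f_i-f)\le1$.

Using auxiliary randomization, write the total claim amount in block $i$ as its quantile function evaluated at a uniform variable $R_i$. We do this independently for the different blocks. Let $\pi_i$ be the conditional mean of $f_i$ given the other blocks. Given those blocks, $f_i$ is a nonincreasing function of the total in block $i$, so $f_i=\mathbf 1\{R_i\le\pi_i\}$ almost surely. Therefore

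$$\sum_i\mathbb E\pi_i(1-\pi_i)=\sum_i\mathbb Ef_i(1-2R_i)\le1+\operatorname{Cov}\Big(f,\sum_i(1-2R_i)\Big)\le1+\frac12\sqrt{k/3}.$$

Since $\min(q_i,1-q_i)\le2\pi_i(1-\pi_i)+(\pi_i-q_i)$, the required sum is at most $3+\sqrt{k/3}\le4\sqrt k$. ∎

The *maximal correlation* of two random elements is the supremum of the correlations between square integrable functions of each.

**Lemma 2** *Let the real variables $V,V'$ have maximal correlation at most $r\in(0,1]$. Let $q$ be the probability of $\{V\le V'\}$ under the product of their marginal laws. Then*

$$|\mathbb P(V\le V')-q|\le Cr\log(e/r)\min(q,1-q)^{1/4}.$$

**Proof.** Apply independently randomized quantile transforms to $V$ and $V'$. This gives a law $Q$ on $(0,1)^2$ with uniform marginals such that every rectangle $R$ with sides parallel to the axes satisfies

$$\big|Q(R)-|R|\big|\le r\sqrt{|R|},\tag{A.1}$$

where $|R|$ is its area. By reflecting coordinates and, if necessary, taking the complement, we may assume that the event is a coordinatewise decreasing set $D$ of area $\delta=\min(q,1-q)$. Every $(x,y)\in D$ has $xy\le\delta$. Hence $D$ is covered by two disjoint rectangles, each of area at most $\sqrt\delta$.

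Let $R$ be one of them. At level $l$, divide it into $2^l\times2^l$ congruent half-open cells. Call a cell *mixed* if it meets both $D$ and its complement. Each rising diagonal contains at most one mixed cell, so there are fewer than $2^{l+1}$ mixed cells at level $l$.

If $R$ is not mixed, use (A.1) directly. Otherwise put $L=\lceil\log_2(1/r)\rceil$. At each level $1\le l\le L$, at most $3\cdot2^l$ cells lie in $D$ and have a mixed parent. By (A.1), their total error is at most $3r\sqrt{|R|}$. The rest of $D\cap R$ lies in the mixed cells of level $L$. The area and the $Q$-measure of their union are both at most

$$2^{1-L}|R|+2r\sqrt{|R|}\le4r\sqrt{|R|}.$$

Thus $\big|Q(D)-|D|\big|\le2(3L+4)r\delta^{1/4}$. ∎

**Proof of Proposition 1.** Fix the data. For $k=1,2,4,\ldots$, divide $(0,t]$ into $k$ equal blocks. Independently for each block and each observed claim, put one copy of the claim at a uniform time in the block with probability $\rho/k$. Let $P_k$ be the resulting survival probability. Then $P_1=\tilde\varphi$. Coupling Bernoulli and Poisson counts gives $|P_k-\hat\varphi|\le N_T\rho^2/k\to0$.

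We compare $P_k$ and $P_{2k}$. Call the law of one of the $k$ blocks *coarse* in the first model and *fine* in the second. Its two halves have the same marginal laws in both models, and they are independent under the fine law.

Under the coarse law, a given claim appears in each half with probability $\eta=\rho/(2k)$, but never in both. Let $a$ and $b$ be functions of its configuration in the left and right half, normalized to vanish when it is absent. Then $ab=0$. The Cauchy–Schwarz inequality gives $(\mathbb Ea)^2\le\frac\eta{1-\eta}\operatorname{Var}a$, and likewise for $b$. The maximal correlation for this claim is therefore at most $\eta/(1-\eta)\le\rho/k$. For independent pairs, the maximal correlation of the two vectors equals the largest maximal correlation of a pair (Witsenhausen, 1975). So the same bound holds for the two complete halves.

Condition on all other blocks. Let $V\ge0$ be the capital needed at the midpoint of this block in order to survive until $t$. Let $V'$ be the surplus at the midpoint if ruin has not yet occurred, and $-1$ otherwise. Survival is the event $\{V\le V'\}$. Here $V$ depends only on the right half and $V'$ only on the left half. Lemma 2 shows that the coarse and fine conditional survival probabilities $q_i^0,q_i^1$ for block $i$ satisfy

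$$|q_i^1-q_i^0|\le C\frac\rho k\log\frac{ek}\rho\;\min(q_i^1,1-q_i^1)^{1/4}.$$

Now let each block independently be fine with probability $s$ and coarse otherwise. Write $P(s)$ for the survival probability, so that $P'(s)=\sum_i\mathbb E_s(q_i^1-q_i^0)$. With $q_i=sq_i^1+(1-s)q_i^0$, we have

$$\min(q_i^1,1-q_i^1)\le s^{-1}\min(q_i,1-q_i).$$

Jensen's inequality and Lemma 1 give

$$|P'(s)|\le Cs^{-1/4}\rho\,k^{-1/8}\log(ek/\rho).$$

Integrating over $s\in(0,1)$ and summing over $k=1,2,4,\ldots$ proves (3.1). □

#### A.2 The zero-surplus inequality

Write $x^-=\max(-x,0)$. For a finite measure $K$ on $[0,\infty)$, let $Y_K$ have characteristic function

$$\phi(\omega)=\exp\int\frac{e^{i\omega y}-1-i\omega y}{2y^2}\,K(dy).$$

Expressions at $y=0$ are understood by continuity. The variable $Y_K$ has mean zero, variance $K([0,\infty))/2$ and Lévy measure $\Pi(dy)=K(dy)/(2y^2)$ on $(0,\infty)$. This class is closed under positive scaling and independent sums, and it contains $S-\mathbb ES$ for every $S$ in Proposition 2.

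Let $m>0$ be the supremum of $\mathbb EY_K^-$ over probability measures $K$. By scaling, every $Y$ in the class satisfies

$$\mathbb EY^-\le m\sqrt{2\operatorname{Var}Y}\le m\Big(\frac12+\operatorname{Var}Y\Big).\tag{A.2}$$

We must show that $m\le\frac12e^{-1/2}$. We first vary the Lévy measure, a method used for other extremal problems by Pinelis (2015).

**Lemma 3** *The supremum $m$ is attained by a probability measure on $[0,1]$.*

**Proof.** A maximizing sequence has a vaguely convergent subsequence, with limit $K$ of mass at most one. The integrand defining $\phi$ is continuous and vanishes at infinity, so the variables converge in law to $Y=Y_K$. Their variances are bounded, so $\mathbb EY^-=m$. By (A.2), $K$ has mass one.

Put $q=\mathbb P(Y<0)$, and let $M$ be an independent Poisson variable with mean $\varepsilon$. By (A.2),

$$e^{-\varepsilon}(m+\varepsilon q)\le\mathbb E(Y+M-\varepsilon)^-\le m(1+\varepsilon).$$

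Comparing first-order terms as $\varepsilon\downarrow0$ gives $q\le2m$.

Let $Z$ be the compensated sum of $(y-1)^+$ over the jumps $y$ of $Y$. Then $Y-Z$ belongs to the class and has variance $\frac12-\int(y^2-1)^+d\Pi$. The Mecke formula gives

$$\begin{aligned}\mathbb E(Y-Z)^-&\ge m+\mathbb E[Z\mathbf 1_{\{Y<0\}}]\\&=m+\int(y-1)^+\{\mathbb P(Y+y<0)-q\}\,d\Pi\ \ge\ m-2m\int(y-1)^+d\Pi.\end{aligned}$$

Comparison with (A.2) yields $\int_{y>1}(y-1)^2d\Pi\le0$. ∎

From now on $K$ is a probability measure on $[0,1]$ and $Y=Y_K$. A bar denotes integration against $K$. Define the functions

$$v=1-y,\qquad z=\min\Big(1,\frac{1-y}{y}\Big).$$

We treat small and large values of $\bar z$ separately.

**Lemma 4** *If $\bar z\le0.27$, then $\mathbb EY^-\le\frac12e^{-1/2}$.*

**Proof.** Put

$$\mu=\overline{z^2},\qquad \gamma=\overline{2z^3/(1+z)},\qquad \Pi_1=(2y-1)^+\Pi=\tfrac12(1-z^2)K.$$

Then $\gamma\le\mu\le\bar z$. The measure $\Pi_1\le\Pi$ has mass $a=(1-\mu)/2$. It is concentrated on $(1/2,1]$, where $y=1/(1+z)$.

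We can thus write $Y=S-W$, where $S$ is an uncompensated compound Poisson variable with Lévy measure $\Pi_1$ and $W$ is independent of $S$. We have $\mathbb EW=(1-\bar z)/2$ and $\operatorname{Var}W=\overline{z/(1+z)}$, so

$$\mathbb E\Big(W+\frac12\Big)^2=1+\frac{\bar z^2}4-\mu+\frac\gamma2.\tag{A.3}$$

The inequality $\sin\pi y\ge2\min(y,v)$ gives

$$|\mathbb Ee^{2\pi iW}|=\exp\Big(-\int\frac{\sin^2\pi y}{y^2}\min(1,2v)\,dK\Big)\le e^{-4\gamma}.\tag{A.4}$$

Conditioning on the number of jumps of $S$, we obtain

$$2e^a\,\mathbb EY^-=\mathbb E\Big[\Big(W+\frac12\Big)^2-\Big(|W|-\frac12\Big)^2+k(W)\Big],\tag{A.5}$$

where

$$k=\sum_{n\ge1}k_n,\qquad k_n(w)=\frac2{n!}\int(w-y_1-\cdots-y_n)^+\,d\Pi_1^{\otimes n}.$$

We claim that, for every real $w$,

$$k(w)\le\Big(|w|-\frac12\Big)^2-0.045\cos^2\pi w.\tag{A.6}$$

Put $d=w-\frac12$. Note that $k=k_1$ for $w\le1$ and that $k_1(w)=\overline{(z-(1-w)-wz^2)^+}$. We consider four ranges.

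*(i) $w\le1/2$.* Here $k(w)=0$ and $|\cos\pi w|\le\pi\big||w|-\frac12\big|$, which suffices.

*(ii) $1/2\le w\le0.9$.* The arithmetic–geometric mean inequality gives

$$k_1(w)\le\bar z\big(1-2\sqrt{w(1-w)}\big)\le\frac{1.08\,d^2}{1+\sqrt{1-4d^2}}.$$

The product formula for the sine gives $\sin\pi d\le\pi d(1-d^2)$. It is therefore enough that

$$\frac{1.08}{1+\sqrt{1-4d^2}}+0.445(1-d^2)^2\le1.$$

The left side is convex in $d^2$ and is less than $0.99$ at both $d=0$ and $d=0.4$.

*(iii) $0.9\le w\le1$.* We have $k_1(0.9)\le0.108$ and $k_1(1)\le\bar z(1-\bar z)\le0.1971$. By convexity,

$$k_1(w)\le0.108+0.891(d-0.4)\le d^2-0.045.$$

The last step holds because $d^2-0.891d+0.2034$ has negative discriminant.

*(iv) $w\ge1$.* Since $2a\le1$, we have $k_1(w)\le0.1971+(w-1)$. Together with (ii) and (iii), this shows that $k_1(x)\le(x-\frac12)^2$ for all $x\ge\frac12$. Hence

$$\sum_{n\ge2}k_n(w)\le k_1\Big(w-\frac12\Big)\sum_{n\ge2}\frac{2^{1-n}}{n!}\le0.3(w-1)^2.$$

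As $d^2-0.045=0.205+(w-1)+(w-1)^2$, the claim (A.6) follows.

Combining (A.3)–(A.6) gives

$$2e^a\,\mathbb EY^-\le1+\frac{\bar z^2}4-\mu+\frac\gamma2-0.0225(1-e^{-4\gamma}).\tag{A.7}$$

It remains to bound the right side by $e^{a-1/2}=e^{-\mu/2}$. Since $\gamma\le\mu\le0.27$, Taylor's formula and the tangent to $e^{-2\gamma}$ at $\gamma=0.2$ give

$$e^{-\mu/2}-1+\frac\mu2\ge0.119\gamma^2,$$

$$0.0225(1-e^{-4\gamma})\ge0.09\gamma e^{-2\gamma}\ge0.0603\,\gamma(1.4-2\gamma).$$

The sum of these two lower bounds is at least $\gamma/12$. It is therefore enough to prove $\bar z^2/4\le\mu/2-5\gamma/12$, that is,

$$3\bar z^2\le\overline{G(z)},\qquad G(z)=\frac{2z^2(3-2z)}{1+z}.$$

We have $G(z)\ge3z^2$ on $[0,3/7]$ and $G(z)\ge z$ on $[1/4,1]$. If $\bar z\le1/6$, it follows that $G(z)\ge6\bar zz-3\bar z^2$ on $[0,1]$, and we integrate this inequality. If $1/6\le\bar z\le0.27$, we use

$$(1+z)\{G(z)-1.06z+0.06\}=(1-z)(4z^2-0.94z+0.06)\ge0.$$

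This gives $\overline{G(z)}\ge1.06\bar z-0.06\ge3\bar z^2$. By concavity, the last inequality needs checking only at the two endpoints. ∎

For large $\bar z$ we use $\phi$ at two frequencies. Define

$$A_1=\frac{\sin^2(\pi y/2)}{y^2},\qquad B_1=\frac{\sin\pi y-\pi yv}{2y^2},$$

$$A_2=\frac{\sin^2\pi y}{y^2},\qquad B_2=\frac{2\pi y-\sin2\pi y}{2y^2}-\pi.$$

Then

$$\operatorname{Re}\phi(\pi)=e^{-\bar A_1}\sin\bar B_1,\qquad-\operatorname{Re}\phi(2\pi)=e^{-\bar A_2}\cos\bar B_2.\tag{A.8}$$

**Lemma 5** *For $0\le y\le1$:*

(a) $\frac\pi2\big(\frac z4-\frac1{16e}\big)\le B_1\le\min\big(\frac\pi2,\frac{A_2}{2\pi}\big)$;

(b) $A_1\le\min(\pi^2/4,\ 1.3+2.76B_1)$;

(c) $B_2\le\pi$;

(d) $A_2+B_2+2B_1\ge8z-0.1$.

**Proof.** We first show that

$$\sin\pi y\ge\pi yv(1+yv).\tag{A.9}$$

By symmetry we may take $y\le1/2$. The Taylor polynomial of degree seven then bounds the difference of the two sides below by $\pi y^3(0.355-y+0.76y^2)\ge0$. In particular, $B_1\ge\pi v^2/2$.

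(a) Since $v\ge z/(1+z)$,

$$\frac z4-v^2\le\frac z4\Big(\frac{1-z}{1+z}\Big)^2\le\frac z4e^{-4z}\le\frac1{16e}.$$

This proves the lower bound. Put $s=\sin(\pi y)/\pi\le\min(y,v)$. The two upper bounds are equivalent to $s\le y$ and $s(1-s)\le yv$, both of which hold.

(b) The first bound is immediate. For the second, $\cos(\pi v/2)\le1-v^2$ gives

$$A_1\le(1+v)^2\le1.3+\tfrac{13}3v^2\le1.3+2.76B_1.$$

(c) We need $\theta-\sin\theta\le\theta^2/\pi$ for $\theta=2\pi y$. This follows from (A.9) when $\theta\le\pi$, and from $|\sin\theta|\le\theta-\pi$ otherwise.

(d) The left side equals

$$\Lambda=\frac{\sin\pi y\,(1-\cos\pi y+\sin\pi y)}{y^2}=2\sqrt2\,\frac{\sin\pi y}y\,\frac{\sin(\pi y/2)}y\,\sin\Big(\frac{\pi y}2+\frac\pi4\Big).$$

On $[0,1/2]$ it is log-concave, with endpoint values $\pi^2$ and $8$. Hence $\Lambda\ge8=8z$ there.

For the remaining range we use $\sin\pi s+\cos\pi s\ge1+1.65s$ on $[0,1/4]$, which holds by concavity. If $y=\frac12+s$ with $0\le s\le\frac14$, then

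$$y^2\Lambda\ge(1-5s^2)(2+1.65s)\ge2(1-4s^2)=8zy^2.$$

If $y\ge3/4$, then (A.9) and $v\ge3z/4$ give

$$\Lambda\ge2\pi z(1+0.75v)(1+0.825v)\ge2\pi z+7.41z^2\ge8z-0.1,$$

because $(8-2\pi)^2/(4\cdot7.41)<0.1$. ∎

**Lemma 6** *If $\bar z\ge0.27$, then $\mathbb EY^-<\frac12e^{-1/2}$.*

**Proof.** We use a trigonometric minorant of Beurling–Selberg type. For $|x|\le1$, put $s=1-\cos\pi x$. Then $x^2=4\pi^{-2}\arcsin^2\sqrt{s/2}$ is a power series in $s$ with positive coefficients and no constant term. Thus $x^2/s$ is convex in $s$ and lies above its tangent at $s=3/2$, which corresponds to $|x|=2/3$. Written out, this says

$$x^2\ge\frac8{27}-\beta_1\cos\pi x+\beta_2\cos2\pi x,$$

where

$$\beta_1-\beta_2=\frac8{27},\qquad\beta_1+2\beta_2=\frac8{3\sqrt3\,\pi}.$$

By periodicity the inequality holds for all real $x$. Numerically, $0<\beta_2<0.0646$ and $\beta_1/\beta_2>5.58$.

Take $x=|Y|-1$. Since $\mathbb EY^2=1/2$ and $\mathbb E|Y|=2\mathbb EY^-$,

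$$4\,\mathbb EY^-\le\frac{65}{54}-\beta_1\operatorname{Re}\phi(\pi)-\beta_2\operatorname{Re}\phi(2\pi).$$

Put $b=\bar B_1$. Lemma 5(a) gives $0.069\le b\le\pi/2$, so $\operatorname{Re}\phi(\pi)\ge0$. Moreover,

$$\frac{65}{54}+0.0646\cdot0.144<1.21301<2e^{-1/2}.$$

By (A.8), it therefore suffices to show that

$$e^{-\bar A_2}\cos\bar B_2\le0.144+5.58\,e^{-\bar A_1}\sin b.\tag{A.10}$$

Suppose first that $b\ge1/4$. By Lemma 5(a), the left side is at most $e^{-\pi/2}<0.21$. By Lemma 5(b), the right side is at least $0.144+5.58e^{-\pi^2/4}\sin(1/4)>0.26$.

Suppose now that $0.069\le b\le1/4$. For $\theta\le\pi$ we have $e^\theta\cos\theta\le e^{\pi/4}/\sqrt2<1.551$. By Lemma 5(c) and (d), the left side of (A.10) is at most $1.551e^{2b-2.06}\le0.198e^{2b}$. By Lemma 5(b), it is enough that

$$0.198e^{2b}\le0.144+1.52\,e^{-2.76b}\sin b.$$

On this interval the left side is convex and the right side is concave, so only the endpoints need checking. At $b=0.069$, the left side is below $0.228$ and the right side is above $0.230$. At $b=1/4$, the left side is below $0.327$ and the right side is above $0.332$. ∎

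**Proof of Proposition 2.** Lemmas 3, 4 and 6 give $m\le\frac12e^{-1/2}$, so (3.2) follows from (A.2). The equivalent form follows from (1.1). If $S$ is Poisson with mean $1/2$, both sides of (3.2) equal $\frac12e^{-1/2}$. □

#### A.3 Variance, optimality and normality

**Proof of Proposition 3.** Write $D_xH(\zeta)=H(\zeta+\delta_x)-H(\zeta)$. We use the chaos expansion (Last and Penrose, 2017, Chapter 18). For a square integrable functional $H$ of a Poisson process with intensity measure $\Gamma$, it expresses $H-\mathbb EH$ as an orthogonal sum. The $n$th term has variance

$$\frac1{n!}\int(\mathbb ED_{x_1}\cdots D_{x_n}H)^2\,d\Gamma^{\otimes n},$$

and the first term is the compensated integral of $\mathbb ED_xH$.

Let $w_n$ be these variances for $h(\zeta)$ and $\Gamma=t\nu$. Then $w_1=\sigma^2$ and $\sum_nw_n\le1/4$.

The estimator $\tilde\varphi$ is a functional of the Poisson process $\xi=T\hat\nu$, whose intensity measure is $T\nu$. Each added point is retained with probability $\rho$, so the expected $n$th difference of $\tilde\varphi$ is $\rho^n$ times that of $h$. Its $n$th chaos therefore has variance $\rho^nw_n$. Thus

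$$\tilde\varphi-\varphi=-\rho\int g\,d(\xi-T\nu)+\Delta,\qquad\mathbb E\Delta^2\le\rho^2\Big(\frac14-\sigma^2\Big),\tag{A.11}$$

where the two terms are orthogonal and the first has variance $\rho\sigma^2$. As $\rho\le1$, it remains to prove $\sigma^2\le\kappa(\varphi)$.

Let $M$ be an independent Poisson variable with mean $a\ge0$, and put

$$Y=\int g\,d(\zeta-t\nu)+\varphi(M-a).$$

Because $g\ge0$, this is a centered compound Poisson variable with nonnegative jumps. Its variance is $\sigma^2+a\varphi^2$. By the Mecke formula and Proposition 2,

$$e^{-a}(\sigma^2+a\varphi^2)=-\mathbb E\big[h(\zeta)\mathbf 1_{\{M=0\}}Y\big]\le\mathbb EY^-\le\sqrt{\frac{\sigma^2+a\varphi^2}{2e}}.$$

Hence $\sigma^2\le\frac12e^{2a-1}-a\varphi^2$. The choice $a=(\frac12+\log\varphi)^+$ gives $\sigma^2\le\kappa(\varphi)$. □

**Proof of Theorem 1.** The upper bound in (3.4) follows from Proposition 3, because $\tilde\varphi$ is unbiased and $\kappa$ is nonincreasing. Proposition 1 and the triangle inequality in $L^2$ then give (3.5).

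For the lower bound, put $a_0=\min(\frac12,\log(1/p))$, so that $\kappa(p)=a_0e^{-2a_0}$. Let $\delta=\rho^{1/3}$. We may assume $2\delta<a_0$, since the bound is otherwise negative.

Fix any law $F_0$ on $(u+ct,\infty)$ and consider $\nu=(a/t)F_0$ with $a_0-2\delta\le a\le a_0$. These models belong to $\mathcal N_p$ and have $\varphi=e^{-a}$. The count $N_T$ is sufficient, and its Fisher information for $a$ is $1/(a\rho)$.

We apply the van Trees inequality (Gill and Levit, 1995). It bounds the Bayes risk below by the squared prior mean of the derivative of the target, divided by the sum of the mean Fisher information and the information of the prior. The cosine-squared prior on our interval has information $\pi^2/\delta^2$. Therefore

$$\begin{aligned}\mathcal R_p&\ge\frac{e^{-2a_0}}{\{(a_0-2\delta)\rho\}^{-1}+\pi^2/\delta^2}\\&\ge e^{-2a_0}\rho\Big(a_0-2\delta-\frac{\pi^2a_0^2\rho}{\delta^2}\Big)\ge\kappa(p)\rho-5\rho^{4/3}.\end{aligned}\tag{A.12}$$

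The law $F_0$ may have a smooth density supported arbitrarily close to $u+ct$. Since $a\le1/2$, the net profit condition can then be met whenever $u<ct$, as stated in Remark 3. □

**Proof of Corollary 1.** Let $L$ be the first term on the right of (A.11), divided by $\sqrt\rho$. Since $0\le g\le1$,

$$\Big|\log\mathbb Ee^{i\omega L}+\frac{\sigma^2\omega^2}2\Big|\le\frac{|\omega|^3\sigma^2\sqrt\rho}6.$$

By (A.11) and Proposition 1, $\rho^{-1/2}(\hat\varphi-\varphi)-L\to0$ in $L^2$. This proves the limit law.

Every sequence of models has a subsequence along which $\sigma^2$ converges to a point of $[0,1/(2e)]$. Hence the lower limit of the coverage is at least $1-\alpha$. Example 1 with $a=1/2$ attains this value. □

**Proof of Corollary 2.** Split off $k=\lfloor T/t\rfloor$ disjoint periods of length $t$. Their maximal net losses are i.i.d. with distribution function $\varphi_\nu(\cdot,t)$. Let $H_k$ be their empirical distribution function. Massart's (1990) inequality states that

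$$\mathbb P\Big(\sup_u|H_k(u)-\varphi_\nu(u,t)|>x\Big)\le2e^{-2kx^2}.$$

The mean square of this supremum is thus at most $1/k\le2\rho$. At surplus $u$, the thinning estimator equals $\mathbb E[H_k(u)\mid\xi]$. Jensen's inequality and Proposition 1 finish the proof. □

**Proof of Theorem 2.** Put $H=h(\sum_{j\le n}I_j\delta_{X_j})$ and $\tilde\varphi_n=\mathbb E[H\mid X_1,\ldots,X_n]$. Proposition 1, applied with $T=n/\lambda$, shows that $\varphi_{\lambda F_n}(u,t)$ is within $C\rho\log(e/\rho)$ of $\tilde\varphi_n$. The binomial law with parameters $n,\rho$ is within total variation distance $\rho$ of the Poisson law with mean $n\rho$ (Barbour and Hall, 1984). Hence $|\mathbb E\tilde\varphi_n-\varphi|\le\rho$.

Consider the Hoeffding decomposition of $H$ in the i.i.d. variables $I_jX_j$. For every bounded function $a$,

$$\operatorname{Var}\mathbb E[a(I_1X_1)\mid X_1]=\rho^2\operatorname{Var}a(X_1)\le\rho\operatorname{Var}a(I_1X_1).$$

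Conditioning on the claim sizes therefore multiplies the variance of a component of order $k$ by at most $\rho^k$, and it preserves orthogonality. Thus $\operatorname{Var}\tilde\varphi_n\le\rho w+\rho^2/4$, where $w$ is the variance of the linear part of $H$.

This linear part is $-Y$, where

$$Y=\sum_{j\le n}\{I_jg_n(X_j)-\rho\,\mathbb Eg_n(X_1)\},$$

$$g_n(x)=\mathbb E[H\mid I_1=0]-\mathbb E[H\mid I_1=1,X_1=x]\ge0.$$

A Bernoulli variable is smaller in convex order than a Poisson variable with the same mean, and compounding preserves this order. Proposition 2 therefore gives

$$w=-\mathbb E[HY]\le\mathbb EY^-\le\sqrt{\frac{n\rho\,\mathbb Eg_n(X_1)^2}{2e}}\le\sqrt{\frac{w}{2e(1-\rho)}}.$$

Hence $w\le\{2e(1-\rho)\}^{-1}$, and the upper bound follows.

For the lower bound, take $F=(1-\theta)F_\varepsilon+\theta F_0$ with $\theta=a/(\lambda t)$ and $0<a\le1/2$. Here $F_\varepsilon$ and $F_0$ have smooth densities with compact supports in $(0,\varepsilon)$ and $(u+ct,\infty)$ respectively, and $\varepsilon<ct$. By (1.1), the small claims alone cause ruin with probability at most $\lambda\varepsilon/c$. Thus $|\varphi-e^{-a}|\le\lambda\varepsilon/c$.

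The Fisher information for $a$ is $\{a\rho(1-\theta)\}^{-1}\le1/(a\rho')$, where $\rho'=\rho(1-\frac1{2\lambda t})$. We apply (A.12) to the target $e^{-a}$, with $a_0=1/2$ and $\rho'$ in place of $\rho$. Letting $\varepsilon\downarrow0$ completes the proof. □
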